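\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{cond}{Conditions}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{keywords}{Keywords}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{A short proof of the limit law of the likelihood ratio test for
variance components in nonlinear mixed effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deciding which effects of a mixed model vary between individuals leads to
testing that some variances vanish. The theorem of Baey, Courn\`ede and Kuhn
states that the likelihood ratio statistic for this problem has a
chi-bar-square limit. We give a short proof that uses only Taylor's formula,
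Jensen's inequality, the law of large numbers and the central limit theorem.
The log-likelihood is written exactly as a quadratic expression with a variable
scalar curvature, and two inequalities give the limit of its maximum. No theorem
on consistency, rates of convergence or approximating cones is invoked. The
original proof relies on the consistency of the maximum likelihood estimators.
Ours only needs them to stay in a compact convex set on which the regularity
conditions hold, and an example shows that such a proviso cannot be omitted.
\end{abstract}

\begin{keywords}
Boundary parameter, chi-bar-square distribution, likelihood ratio test, mixed
effects models, tangent cone, variance components
\end{keywords}

\section{Introduction}

In a mixed effects model, some coefficients are shared by a whole population
and others are drawn afresh for each individual \citep{Pin00}. A coefficient is
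of the first kind when its variance is zero. Choosing between the two kinds is
therefore a testing problem whose null hypothesis lies on the boundary of the
parameter space, where the usual chi-square limit fails.

The study of such problems goes back to \citet{Cher54}, who expressed the limit
of the likelihood ratio test (LRT) statistic through cones approximating the
hypotheses. His result was extended by \citet{Sha85}, \citet{Self87},
\citet{Gey94} and \citet{And99}, and applied to linear mixed models by
\citet{Stram94}. \citet{BCK17} treated any subset of the variances, in linear
and nonlinear models. Their proof follows \citet{Sil11}. It takes the
$\sqrt N$-consistency of the maximum likelihood estimators (MLE) from
\citet{And99}, the existence of approximating cones from the semi-algebraic
results of \citet{Drton09}, their identification with tangent cones from
\citet{Gey94}, and the form of these cones from \citet{Hir12}.

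The other proofs known to us have the same stages: obtain or assume consistency,
improve it to a rate, replace the log-likelihood by a quadratic function, and
replace the parameter sets by cones. The concise proof of
\citet[Theorem~16.7]{vdV98}, which asks for less smoothness, assumes consistency
and draws the next two stages from empirical process theory. \citet{Ekv26}, in a
much wider setting, assume consistency and cone approximation and devote a lemma
to each remaining stage. \citet{Con26} recovers the same limit within a theory
of rank tests, taking the local expansion and the rate as hypotheses.
\citet{Lee26} simplify the analysis of the limiting quadratic problem under
orthant constraints, again starting from the expansion and the rate.

In this paper these stages are replaced by one identity and two inequalities.
The identity, \eqref{eq:exact} below, gathers the whole departure of the
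log-likelihood from a quadratic function into a scalar factor. We control this
factor on an entire compact set, and not only near the true value. Treating the
score as a free variable then makes the maximisation a deterministic exercise.

Only this arrangement is claimed as new. Taylor's formula with a uniform law of
large numbers for the Hessian is a textbook device \citep{Fer96}. The use of the
Kullback--Leibler divergence is that of \citet{Wald49}, and the comparison of
the maximum with the value at the true parameter is that of \citet{Cher54}.
Absorbing the remainder into the curvature is close to the bracketing of
\citet{Spo12}. The return from deterministic to random scores is the idea of the
extended continuous mapping theorem \citep[Theorem~18.11]{vdV98}, and the final
orthogonal splitting is the one behind Theorem~3.7.1 of \citet{Sil11}. What we
need of each is proved below.

Section~\ref{sec:model} describes the model. Section~\ref{sec:test} states the
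theorem and examines its hypotheses, and Section~\ref{sec:discussion} discusses
the scope of the method. Complete proofs are in the Appendix.

\section{Nonlinear mixed effects model}\label{sec:model}

\subsection{Description}

For $1\le i\le N$, individual $i$ provides a vector
\begin{equation}\label{eq:model}
y_i=g(\varphi_i,x)+\varepsilon_i\in\R^J,\qquad
\varphi_i\sim\mathcal N_p(\beta,\Gamma),\qquad
\varepsilon_i\sim\mathcal N_J(0,\Sigma),
\end{equation}
where $g$ is known and all the $\varphi_i$ and $\varepsilon_i$ are independent.
As in the theorem of \citet{BCK17}, the covariates $x$ are common to all
individuals, so that the $y_i$ are identically distributed. The parameter
$\theta=(\beta,\Gamma,\Sigma)$ ranges over the closed convex set
\[
\Theta=\R^p\times\mathbb S_+^p\times\mathbb S_+^J\subset\R^q,
\]
where $\mathbb S_+^d$ is the cone of positive semi-definite $d\times d$
matrices. We write $f(y;\theta)$ for the density of $y_i$ and
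$\ell_N(\theta)=\sum_{i=1}^N\log f(y_i;\theta)$. The density exists whenever
$\Sigma$ is positive definite, and suprema of $\ell_N$ are taken over the values
of $\theta$ for which it exists.

\subsection{Examples}\label{sec:examples}

A function $g$ that is linear in $\varphi$ gives a linear mixed model. One often
imposes a linear structure on the covariances, such as a diagonal or
block-diagonal $\Gamma$, or $\Sigma=\sigma^2\Id$. Theorem~\ref{th:lrt} and its
proof apply unchanged to these models, with $q$ the number of free parameters.

To examine the hypotheses we shall use the parabolic model
\begin{equation}\label{eq:parabola}
p=1,\qquad J=2,\qquad g(\varphi)=(\varphi,\varphi^2)^\top .
\end{equation}

\section{Variance components testing}\label{sec:test}

\subsection{Description of the testing procedure}

Fix $1\le r\le p$. The hypothesis that the last $r$ effects are fixed is
\[
\Theta_0=\Bigl\{\theta\in\Theta:\ \Gamma=
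\begin{pmatrix}\Gamma_1&0\\0&0\end{pmatrix},\
\Gamma_1\in\mathbb S_+^{p-r}\Bigr\},
\]
which is again a closed convex set. For $K\subset\Theta$, put
\[
LRT_N(K)=2\Bigl(\sup_{K}\ell_N-\sup_{K\cap\Theta_0}\ell_N\Bigr).
\]
The test of $\Theta_0$ against $\Theta$ rejects for large values of
$LRT_N=LRT_N(\Theta)$.

\subsection{Asymptotic properties of the likelihood ratio test}

Let $\theta^*=(\beta^*,\Gamma^*,\Sigma^*)$ be the true value and $\E$ the
corresponding expectation. We work under the two sets of conditions of
\citet{BCK17}, made precise as follows.

\begin{cond}\label{cond:null}
The value $\theta^*$ belongs to $\Theta_0$, and both $\Gamma_1^*$ and
$\Sigma^*$ are positive definite.
\end{cond}

\begin{cond}\label{cond:lik}
~
\begin{enumerate}
\item Distinct values of $\theta$ give distinct laws of $y_1$.
\item On some compact convex neighbourhood $K$ of $\theta^*$ in $\Theta$, the
function $\theta\mapsto\log f(y;\theta)$ is three times differentiable, and its
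partial derivatives of orders one to three are bounded in absolute value by a
function $M(y)$ with $\E M(y_1)<\infty$.
\item The Fisher information $I_*$ at $\theta^*$ is finite and positive
definite.
\end{enumerate}
\end{cond}

Any set $K$ as in item~2, whatever its size, is called \emph{admissible}.
Derivatives are taken within $K$, so they are one-sided on the boundary. The
term Fisher information has its usual meaning, which is also the one used in the
original proof: the score $\nabla\log f(y_1;\theta^*)$ is centred, and its
covariance matrix is $I_*=-\E\,\nabla^2\log f(y_1;\theta^*)$.

\begin{definition}\label{def:cone}
The tangent cone $T(A,\theta^*)$ to a convex set $A\ni\theta^*$ is the closure
of $\bigcup_{t>0}t(A-\theta^*)$.
\end{definition}

This is a closed convex cone. By convexity, it depends only on the part of $A$
near $\theta^*$.

\begin{definition}\label{def:chibar}
For a closed convex cone $\C\subset\R^q$ and a positive definite matrix $V$, the
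chi-bar-square distribution $\bar\chi^2(V,\C)$ is the law of
\[
Z^\top V^{-1}Z-\min_{u\in\C}(Z-u)^\top V^{-1}(Z-u),
\qquad Z\sim\mathcal N(0,V).
\]
\end{definition}

It is known to be a mixture of chi-square laws \citep{Sha85}, a fact that the
proof does not use. Below, $\perp$ refers to the inner product $u^\top I_*v$.

\begin{theorem}\label{th:lrt}
Under Conditions~\ref{cond:null} and~\ref{cond:lik}, for every admissible $K$,
\begin{equation}\label{eq:limit}
LRT_N(K)\xrightarrow[N\to\infty]{d}
\bar\chi^2\bigl(I_*^{-1},\,T(\Theta,\theta^*)\cap
T(\Theta_0,\theta^*)^\perp\bigr).
\end{equation}
The statistic $LRT_N$ has the same limit if the MLE over $\Theta$ and over
$\Theta_0$ are consistent, or merely lie in some admissible set with probability
tending to one.
\end{theorem}

The proof has three steps. We first write $\ell_N$ as a linear term in the score
minus a squared norm times a factor $a_N(\theta)$. This factor converges
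uniformly to a function that equals $1$ at $\theta^*$ and is positive
everywhere, because it is a normalised Kullback--Leibler divergence. We then
bound the maximum from below by moving along a ray, and from above by the
inclusion of a convex set in its tangent cone. Pythagoras' theorem finally
removes the directions of the null hypothesis.

Theorem~1 of \citet{BCK17} is stated for $LRT_N$ with no proviso on the MLE.
Conditions~\ref{cond:lik} are introduced there in order to secure consistency,
and the proof starts from the rate theorem of \citet{And99}, in which
consistency is a hypothesis. The conditions do not in fact secure it, and the
statement with no proviso is false.

\begin{prop}\label{prop:example}
Consider model \eqref{eq:parabola} with $r=1$ and $\theta^*=(0,0,\Id)$.
Conditions~\ref{cond:null} and~\ref{cond:lik} hold, and every compact convex
neighbourhood of $\theta^*$ in $\Theta$ on which $\Sigma$ is positive definite
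is admissible. Nevertheless $P(LRT_N=+\infty)\ge1-2^{-N}$ for all $N\ge3$.
\end{prop}

\begin{rem}
One cannot avoid the proviso by requiring the bound $M$ on all of $\Theta$,
since no model \eqref{eq:model} meets this requirement. Indeed, for $\Gamma=0$
and $\Sigma=s\,\Id$, the derivative
$\partial_s\log f=-J/(2s)+|y-g(\beta,x)|^2/(2s^2)$ is unbounded as $s\to0$, for
every $y$. Theorem~\ref{th:lrt} thus gives the original conclusion in every case
that the original proof covers. When the likelihood is maximised over an
admissible set, it needs nothing beyond Conditions~\ref{cond:null}
and~\ref{cond:lik}.
\end{rem}

\begin{rem}
The original statement does not specify the inner product defining $\perp$, and
the Euclidean one would not do in general. Take the cones $\R\times\R_+^2$ and
$\R\times\{0\}^2$, with $u^\top I_*u=(u_1+u_2+u_3)^2+u_2^2+u_3^2$. The cone in
\eqref{eq:limit} is then a plane sector of $I_*$-angle $\pi/2$, and the limit
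has mass $1/4$ at zero. The Euclidean complement gives a sector of $I_*$-angle
$\pi/3$, and mass $1/3$.
\end{rem}

\section{Discussion}\label{sec:discussion}

The proof uses two geometric facts: $\Theta_0\subset\Theta$ are closed convex
sets, and $\theta^*$ lies in the relative interior of $\Theta_0$. The tangent
cones are never computed, which is why all the covariance structures of
Section~\ref{sec:examples} are handled at once. The second fact enters only in
the last step. When $\Gamma_1^*$ is singular, \eqref{eq:max} still holds, and
gives the limit as a difference of squared distances to two cones, as in
\citet{Self87}.

The economy comes from convexity and smoothness, both of which belong to the
original theorem. The argument does not replace the general theories needed for
nonconvex hypotheses \citep{Drton09,Con26} or for singular information
\citep{Gue23,Ekv26}.

\section{Appendix}

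\subsection{Proof of Theorem \ref{th:lrt}}

After the change of variable $\theta\mapsto I_*^{1/2}(\theta-\theta^*)$, we may
assume that $\theta^*=0$ and $I_*=\Id$. By the central limit theorem,
$Z_N=N^{-1/2}\nabla\ell_N(0)$ converges in law to $Z\sim\mathcal N(0,\Id)$. For
a closed convex cone $T$, define the continuous function
\[
Q_T(z)=\sup_{u\in T}\bigl(2z\cdot u-|u|^2\bigr)
=|z|^2-\operatorname{dist}(z,T)^2,
\]
so that $Q_T(Z)$ has law $\bar\chi^2(\Id,T)$. Fix an admissible set $K$.

\paragraph{An exact form of the log-likelihood}
Let $H_N=-N^{-1}\nabla^2\ell_N$ and $H=\E H_1$. By the bound on third
derivatives, $H_N$ and $H$ are Lipschitz on $K$, with constants proportional to
$N^{-1}\sum_iM(y_i)$ and $\E M(y_1)$. By the strong law of large numbers, almost
surely these constants stay bounded and $H_N\to H$ on a countable dense subset
of $K$. Hence, almost surely, $H_N\to H$ uniformly on $K$. Taylor's formula
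gives, for all $\theta\in K$,
\begin{equation}\label{eq:exact}
2\bigl(\ell_N(\theta)-\ell_N(0)\bigr)
=2\sqrt N\,Z_N\cdot\theta-N\,a_N(\theta)\,|\theta|^2,
\end{equation}
where $a_N(0)=1$ and
\[
a_N(\theta)=2\int_0^1(1-s)\,
\frac{\theta^\top H_N(s\theta)\,\theta}{|\theta|^2}\,ds
\qquad(\theta\ne0).
\]
Define $a$ in the same way from $H$. Then $a_N\to a$ uniformly on $K$, almost
surely. The function $a$ is continuous, at $0$ as well because $H(0)=\Id$.
Taking expectations in \eqref{eq:exact} with $N=1$ gives
\[
a(\theta)\,|\theta|^2=2\,\E\log\frac{f(y_1;0)}{f(y_1;\theta)}>0
\qquad(\theta\neq0),
\]
by Jensen's inequality and identifiability. Therefore $\min_Ka>0$.

\paragraph{Two inequalities for the maximum}
Let $A$ be $K$ or $K\cap\Theta_0$, and let $T=T(A,0)$. Replace the score in
\eqref{eq:exact} by a free variable $z\in\R^q$, and maximise the resulting
continuous function over the compact set $A$:
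\[
F_N(z)=\max_{\theta\in A}
\bigl(2\sqrt N\,z\cdot\theta-N\,a_N(\theta)\,|\theta|^2\bigr).
\]
Fix an outcome for which $a_N\to a$ uniformly. We claim that
$F_N(z_N)\to Q_T(z)$ whenever $z_N\to z$.

\emph{Lower bound.} Let $u\in tA$ with $t>0$. By convexity, $u/\sqrt N\in A$
once $\sqrt N\ge t$, and then
\[
F_N(z_N)\ \ge\ 2z_N\cdot u-a_N(u/\sqrt N)\,|u|^2
\ \longrightarrow\ 2z\cdot u-|u|^2 .
\]
Such vectors $u$ are dense in $T$, so $\liminf F_N(z_N)\ge Q_T(z)$.

\emph{Upper bound.} Let $\theta_N$ attain $F_N(z_N)$ and put
$\alpha_N=a_N(\theta_N)$, which exceeds $\frac12\min_Ka$ for large $N$. Since
$0\in A$ we have $F_N(z_N)\ge0$, whence $\alpha_N|\theta_N|\le2|z_N|/\sqrt N$.
Thus $\theta_N\to0$ and $\alpha_N\to1$. The vector
$u_N=\alpha_N\sqrt N\,\theta_N$ lies in $T$, so
\[
\alpha_NF_N(z_N)\ =\ 2z_N\cdot u_N-|u_N|^2\ \le\ Q_T(z_N)
\ \longrightarrow\ Q_T(z).
\]
This proves the claim.

Since $Q_T$ is continuous and closed balls are compact, the claim shows that
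$\sup_{|z|\le R}|F_N(z)-Q_T(z)|\to0$ almost surely, for every $R$. As $Z_N$ is
bounded in probability, it follows that
\begin{equation}\label{eq:max}
2\bigl(\max_A\ell_N-\ell_N(0)\bigr)=F_N(Z_N)=Q_T(Z_N)+o_P(1).
\end{equation}

\paragraph{The limit as a chi-bar-square}
The tangent cones of $K$ and $K\cap\Theta_0$ are $T_1=T(\Theta,0)$ and
$T_0=T(\Theta_0,0)\subset T_1$. By Conditions~\ref{cond:null}, if
$\theta\in\Theta_0$ then $-\delta\theta\in\Theta_0$ for small $\delta>0$. The
convex cone $T_0$ is therefore symmetric, hence a linear space. Put
$\C=T_1\cap T_0^\perp$. If $u\in T_1$ has orthogonal projection $u_0$ on $T_0$,
then $-u_0\in T_1$, so $u-u_0\in\C$. Thus $T_1=T_0+\C$. The function
$u\mapsto2z\cdot u-|u|^2$ is additive on orthogonal vectors, so
$Q_{T_1}=Q_{T_0}+Q_\C$. Subtracting the two instances of \eqref{eq:max} gives
\[
LRT_N(K)=Q_\C(Z_N)+o_P(1)\xrightarrow{d}Q_\C(Z),
\]
which is \eqref{eq:limit}. Finally, $LRT_N=LRT_N(K)$ whenever both MLE lie in
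$K$, and consistent estimators do so with probability tending to one.
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:example}}

This subsection plays no part in the proof of Theorem~\ref{th:lrt}.
Conditions~\ref{cond:null} are clear. Let $\xi\sim\mathcal N(0,1)$, with density
$n$ and expectation $\E_\xi$.

\paragraph{Regularity of the model}
Fix a set $K$ as in the statement. Positive constants $c,C,m$ depend only on $K$
and may change from line to line. Let $k(y,\varphi,\Sigma)$ be the density of
$\mathcal N(g(\varphi),\Sigma)$ at $y$. Then $f=\E_\xi k$, with
$\varphi=\beta+\Gamma^{1/2}\xi$. For fixed $y$, each derivative of $k$ is
bounded uniformly in $\varphi\in\R$ and $\theta\in K$, so we may differentiate
under $\E_\xi$. We have $\partial_\beta f=\E_\xi\partial_\varphi k$, and
Gaussian integration by parts gives
$\partial_\Gamma f=\frac12\E_\xi\partial_\varphi^2k$, which extends to
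$\Gamma=0$ by continuity. By iteration, each partial derivative $Df$ of order at
most three equals $\E_\xi[\pi k]$, where $\pi$ is a polynomial in $y$, $\varphi$
and the entries of $\Sigma^{-1}$.

Put $\rho=1+|y|$ and $e=y-g(\varphi)$. Since $|\varphi|\le|y|+|e|$, and by
Jensen's inequality for the last bound,
\[
|\pi|\le C(\rho+|e|)^m,\qquad k\le C\exp(-c|e|^2),\qquad
f\ge\exp(\E_\xi\log k)\ge\exp(-C\rho^2).
\]
For $B\ge1$, splitting the expectation according to whether $|e|\le B\rho$ gives
\[
|Df|\le C(B\rho)^mf+C\exp(-cB^2\rho^2/2).
\]
For a large fixed $B$, the last term is at most $Cf$. Hence
\begin{equation}\label{eq:ratio}
|Df(y;\theta)|\le C(1+|y|)^mf(y;\theta),\qquad\theta\in K.
\end{equation}
The derivatives of $\log f$ are polynomials in the ratios $Df/f$, so $K$ is
admissible.

Each moment of $|y_1|$ is bounded over $\theta\in K$. By \eqref{eq:ratio}, for
any polynomial $h$ the integrals $\int h\,Df\,dy$ converge uniformly on $K$, so
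$\int hf\,dy$ may be differentiated under the integral sign. The choice $h=1$
shows that the score is centred and that its covariance is minus the expected
Hessian. The mean and covariance of $y_1$ are
\[
(\beta,\ \beta^2+\Gamma)^\top\qquad\text{and}\qquad
\Sigma+\operatorname{Cov}g(\varphi_1).
\]
They determine $\beta$, $\Gamma$ and $\Sigma$ in turn, which gives
identifiability, and their Jacobian is triangular with unit diagonal. If
$v^\top I_*v=0$, then $v\cdot\nabla f(y;\theta^*)=0$ for almost every $y$. The
Jacobian at $\theta^*$ then annihilates $v$, so $v=0$.
Conditions~\ref{cond:lik} follow.

\paragraph{Unboundedness of the likelihood}
Under $\theta^*$, the $y_i=(y_{i1},y_{i2})^\top$ are standard Gaussian vectors.
On $\Theta_0$ the model is Gaussian, so $\sup_{\Theta_0}\ell_N$ is finite when
the sample covariance matrix is invertible. This holds almost surely for $N\ge3$.

Put $w_i(t)=y_{i2}-2ty_{i1}+t^2$, the height of $y_i$ above the tangent to the
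parabola at $g(t)$. With probability $1-2^{-N}$ we have $\min_iw_i(0)<0$. Since
$\min_iw_i(t)$ is continuous and tends to $+\infty$ with $t$, there is then a
$t$ with $\min_iw_i(t)=0$. Fix this $t$ and write $w_i=w_i(t)\ge0$.

For $0<s\le1$, let $\theta_s=(t,1,\Sigma_s)$, where $\Sigma_s$ is the positive
definite matrix for which $\varepsilon_{i1}$ and
$\varepsilon_{i2}-2t\varepsilon_{i1}$ are independent with variances $1$ and
$s^2$. The affine map $(b_1,b_2)\mapsto(b_1-t,\ b_2-2tb_1+t^2)$ has unit
Jacobian and sends $g(t+\xi)$ to $(\xi,\xi^2)$. Hence
\[
f(y_i;\theta_s)=\E_\xi\Bigl[n(y_{i1}-t-\xi)\,\frac1s\,
n\Bigl(\frac{w_i-\xi^2}{s}\Bigr)\Bigr]
\ \ge\ \frac{c_i}{s}\,P_\xi\bigl(|\xi^2-w_i|\le s\bigr),
\]
with $c_i>0$ independent of $s$. As $s\to0$, the right-hand side has a positive
limit if $w_i>0$, and tends to $+\infty$ if $w_i=0$. At least one $w_i$ is zero,
so $\ell_N(\theta_s)\to+\infty$ and $LRT_N=+\infty$.
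\hfill$\square$

\end{document}
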